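# Learning Correlated Dephasing for All Times: Two-Qubit versus Three-Qubit Noise Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seif, Hafezi and Liu showed how to estimate the sparse correlation matrix $C$ of $n$-qubit dephasing noise from the decay rates of a few GHZ states. Their error is additive, so the estimate can miss long-lived coherences. We ask what it costs to learn a model that is accurate in diamond norm at *all* times. We assume that $C$ is real with $\kappa^{-1}I\preceq C\preceq I$, that control and measurement are ideal, and that samples are counted regardless of their duration. We first show that the all-time diamond distance between two models equals, up to a factor $O(n^{3/2})$, the largest relative error in their GHZ decay rates (capped at 1).

The cost depends sharply on how many qubits share a noise source. If every source acts on at most two qubits, and $s$ pairs are correlated, an adaptive polynomial-time method reaches constant accuracy with $O((n+s)\log n)$ measurement settings and $\mathrm{poly}(n)\,\tilde O(\log\log\kappa)$ samples. With three-qubit sources, $\mathrm{poly}(n)\,\tilde O(\log\kappa)$ samples still suffice, but the experiments are hard to design. Unless $\mathsf{NP}\subseteq\mathsf{BQP}$, no quantum protocol running in time $\mathrm{poly}(n,\kappa)$ succeeds with $\mathrm{poly}(n)\kappa^{1-c}$ samples, and no such GHZ protocol succeeds with $\mathrm{poly}(n)\kappa^{2-c}$, for any $c>0$. This holds even with $s=O(n)$ and unlimited postprocessing, and both exponents are optimal for predicting the rates. Unconditionally, a GHZ protocol with at most $(\kappa/240n)^2$ samples needs $\Omega(n^2)$ settings for three-qubit sources, even when $s=O(n)$.

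## I. Introduction

Correlated noise does not damage all quantum states equally. It can destroy most superpositions quickly and leave a few almost intact. Those few are the ones suited to storing information or sensing weak signals, so a useful noise model should predict their lifetimes.

Seif, Hafezi and Liu [1] study the master equation

$$\frac{d\rho}{dt}=\sum_{j,k=1}^n c_{jk}\Big(Z_k\rho Z_j-\tfrac12\{Z_jZ_k,\rho\}\Big),\tag{I.1}$$

where $C=(c_{jk})$ has at most $s$ nonzero entries above the diagonal. We take $C$ to be real. The channel $\mathcal E_t^C$ generated in time $t$ then acts on the computational basis by

$$\mathcal E^C_t(|a\rangle\langle b|)=e^{-t\Gamma_r}|a\rangle\langle b|,\qquad \Gamma_r=2r^TCr,\qquad r=b-a\in\{0,\pm1\}^n.\tag{I.2}$$

Each rate can be measured on a GHZ state, and we call a nonzero $r$ (up to sign) a *setting*. The method of [1] uses $O(n+s\log n)$ settings to recover $C$ with a small error in Frobenius norm.

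Although that method measures each rate to small relative error, its reconstruction does not keep this precision. Suppose, for example, that $r^TCr=\frac1{10}\sum_j(r_j-r_{j+1})^2+\|r\|_2^2/\kappa$ with $\kappa\gg n$. Every qubit dephases in constant time, yet the $n$-qubit GHZ state lives for a time of order $\kappa/n$. Its rate is a near-cancellation among large entries of $C$, which a small additive error can wipe out.

In this paper we ask whether a few experiments can predict *every* rate to small relative error, and with them the evolution at *every* time. We assume throughout that

$$\kappa^{-1}I\preceq C\preceq I,\tag{I.3}$$

where $\kappa$ is known and may be very large.

In Section II we show that the two goals agree up to a factor $O(n^{3/2})$. Thus, if a model of the form (I.1) describes all GHZ states accurately enough, it describes every input state at every time.

The cost of reaching this goal is governed by the noise sources. A decomposition $C=\sum_g gg^T$ represents (I.1) as independent white-noise fields coupled to the operators $\sum_j g_jZ_j$. We say that $C$ has *$k$-qubit sources* if it has such a decomposition in which each $g$ has at most $k$ nonzero entries. (This is known as factor width at most $k$ [2].) The decomposition is unknown, and the sources may have any range, signs and strengths. Diagonally dominant matrices have two-qubit sources, and these include the matrices used to test the reconstruction in [1].

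| Sources | Protocol | Settings | Dependence of samples on $\kappa$ |
|---|---|---|---|
| Two-qubit | GHZ, efficient | $O((n+s)\log n)$ | $\tilde O(\log\log\kappa)$ |
| Arbitrary | GHZ, with an NP oracle | $O(n^2\log(n\kappa))$ | $\tilde O(\log\kappa)$ |
| Arbitrary | GHZ, efficient (direct method of [1]) | $O(n^2)$ | $\tilde O(\kappa^2)$; exponent 2 is optimal\* |
| Arbitrary | General, efficient | not applicable | $\kappa^{1+c}$ for any $c>0$; exponent 1 is optimal\* |

*Table I. Cost of predicting all rates to constant relative error. Sample counts omit factors polynomial in $n$. The starred statements assume $\mathsf{NP}\not\subseteq\mathsf{BQP}$ and hold already for three-qubit sources with $s=O(n)$.*

Sections III and IV treat two-qubit sources. Our method runs compressed sensing at one time scale, merges qubits into clusters on which the fast noise cancels, and repeats on the clusters. Section V gives the lower bounds for three-qubit sources. There we show that the input states of any sample-efficient protocol must contain solutions to an NP-complete problem, even if only one parameter of $C$ is unknown. Section VI gives the upper bounds for arbitrary sources.

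It is useful to compare these results with earlier work. Recent Lindbladian learning algorithms [3–5] cover far more general noise, but estimate its coefficients to additive error. Relative precision is available for Pauli noise [6], but (I.1) is not Pauli noise unless $C$ is diagonal. Precision limits at fixed total evolution time are studied in [7].

The closest results are those of Wang et al. [8] and Prabhu et al. [9]. They show that a *known* protected GHZ state can estimate a weak noise parameter with exponentially fewer samples than unentangled probes. We address how to find all such states, and when this is feasible. Computational hardness is known for distinguishing channels given as circuits [10] and for deciding whether a given 5-local Lindbladian has a pure steady state [11]. The computational costs of probe preparation and data processing in sensing are studied in [12]. To our knowledge, the all-time comparison, the separation between two and three qubits, and the optimal exponents in Table I are new. Borrowed techniques are credited where they appear.

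### A. Notation

We write $Q(r)=r^TCr$. The operator, trace and diamond norms are $\|\cdot\|$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_\diamond$. The symbol $\tilde O$ hides factors polylogarithmic in its argument. We assume $n\ge2$, $\kappa\ge16$ and $0<\epsilon\le1$.

A *protocol* is a quantum algorithm that may apply $\mathcal E_t^C$ to $n$ of its qubits, for classical times $t$ of its choice. Each application is one *sample*. Ideal gates, ancillas and quantum memory are allowed between samples. A *GHZ protocol* uses only the experiment of Section II A. A protocol is *efficient* if its computation takes time $\mathrm{poly}(n,\kappa,1/\epsilon)$.

As in [1], we do not charge for the duration of a sample. A total duration of order $\kappa$ is unavoidable even for a single qubit.

A protocol *learns the rates to accuracy $\epsilon$* if, with probability at least $2/3$, it outputs a rule $r\mapsto\hat\Gamma_r$ with $|\ln(\hat\Gamma_r/\Gamma_r)|\le\epsilon$ for every setting $r$. Relative error $\epsilon/2$ is sufficient for this.

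## II. Decay Rates and Long-Time Dynamics

### A. Measuring One Rate

The basic experiment of [1] prepares $(|a\rangle+|b\rangle)/\sqrt2$, waits for time $t$, and distinguishes the states $(|a\rangle\pm|b\rangle)/\sqrt2$. The outcomes have probabilities $(1\pm e^{-t\Gamma_r})/2$.

Since $2/\kappa\le\Gamma_r\le2n$, one of the $O(\log(n\kappa))$ times $t=2^j/(4n)\le\kappa$, $j\ge0$, has $t\Gamma_r\in[\frac12,1]$. We run a binary search on $j$. At each step we estimate $e^{-t\Gamma_r}$ to within $0.05$, and we stop when the estimate lies in $[0.3,0.7]$. At that time, an additive estimate of $e^{-t\Gamma_r}$ gives a relative estimate of $\Gamma_r$. Relative error $\delta$ with failure probability $\beta$ therefore costs

$$O\big((\delta^{-2}+L)\log(L/\beta)\big)\ \text{samples},\qquad L=\log\log(n\kappa).\tag{II.1}$$

We will also use the representation

$$\mathcal E_t^C(\rho)=\mathbb E\big[e^{i\phi\cdot Z}\rho\, e^{-i\phi\cdot Z}\big],\qquad\phi\sim N(0,tC),\tag{II.2}$$

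which follows from (I.2) and the Gaussian characteristic function.

### B. From Rates to the Diamond Norm

For positive definite $C,C'$ with rates $\Gamma_r,\Gamma'_r$, let $D(C,C')=\max_r|\ln(\Gamma'_r/\Gamma_r)|$.

A small value of $D$ does not make the two Gaussians in (II.2) close. With $g=(1,2)$, the matrices $gg^T+\eta I$ and $gg^T+9\eta I$ have $D=O(\eta)$, although their smallest eigenvalues differ by a factor of 9. Summing the errors over all coherences would lose a factor exponential in $n$. Nevertheless, the loss is only polynomial.

**Theorem II.1.** *For all real positive definite $C$ and $C'$, with $D=D(C,C')$,*

$$\tfrac15\min(D,1)\le\sup_{t\ge0}\big\|\mathcal E^C_t-\mathcal E^{C'}_t\big\|_\diamond\le(n+2)\sqrt n\,D.$$

*Proof.* For the lower bound, take a setting that attains $D$, say with $\Gamma'_r=e^D\Gamma_r$. At $t=1/\Gamma_r$, the outputs on its GHZ state differ in trace norm by $e^{-1}-e^{-e^D}\ge e^{-1}(1-e^{-D})\ge\frac15\min(D,1)$.

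The upper bound is trivial for $D>1$, so assume $D\le1$. Fix $t$ and put $C_\theta=(1-\theta)C+\theta C'$ for $\theta\in[0,1]$. The diamond norm is attained on a pure input $\sum_a\sqrt{\pi_a}|a\rangle|\chi_a\rangle$ with unit vectors $\chi_a$. In the orthonormal family $|a\rangle|\chi_a\rangle$, the derivative of the output with respect to $\theta$ is $-X$, where

$$X_{ab}=\sqrt{\pi_a\pi_b}\,M_{ab}\,e^{-\|x_a-x_b\|_2^2/8},$$

$$M_{ab}=2t(a-b)^T(C'-C)(a-b),\qquad x_a=4\sqrt t\,C_\theta^{1/2}a.$$

It suffices to bound $\|X\|_{\rm tr}$ for each $\theta$. Expanding the quadratic form shows that $M$ has rank at most $n+2$. Since $|\Gamma'_r-\Gamma_r|\le(e^D-1)\min(\Gamma_r,\Gamma'_r)$ and $e^D-1\le2D$, we also have

$$|M_{ab}|\le\tfrac D4\|x_a-x_b\|_2^2.\tag{II.3}$$

Let $p$ be the standard Gaussian density on $\mathbb R^n$. Then

$$e^{-\|x_a-x_b\|_2^2/8}=\int\sqrt{p(z-x_a)\,p(z-x_b)}\,dz.$$

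Draw $a$ from $\pi$, let $z$ be $x_a$ plus a standard Gaussian vector, and let $\pi(\cdot|z)$ be the posterior distribution of $a$. The last identity gives $X=\mathbb E_zX^z$, where $X^z_{ab}=\sqrt{\pi(a|z)\pi(b|z)}\,M_{ab}$.

Each $X^z$ has rank at most $n+2$, so its trace norm is at most $\sqrt{n+2}$ times its Frobenius norm. Draw $b$ from $\pi(\cdot|z)$, independently of $a$ given $z$. By Jensen's inequality,

$$\|X\|_{\rm tr}\le\sqrt{n+2}\,\big(\mathbb E M_{ab}^2\big)^{1/2}.$$

Both $z-x_a$ and $z-x_b$ are standard Gaussian vectors, whose norms have fourth moment $n(n+2)$. Minkowski's inequality gives $\mathbb E\|x_a-x_b\|_2^4\le16n(n+2)$. With (II.3), this yields $\|X\|_{\rm tr}\le(n+2)\sqrt n\,D$. ∎

## III. Learning Two-Qubit Sources via Compressed Sensing

In this section and the next, $C$ has two-qubit sources. Contracting heavy edges one scale at a time is a familiar device in cut sparsification [13]. Here we must also handle signs and unequal couplings, using only noisy measurements.

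### A. Clusters

A *frame* is an $n\times k$ matrix $U$ whose columns are nonzero vectors in $\{0,\pm1\}^n$ with disjoint supports. We call the columns *clusters*. Every nonzero element of

$$T(U)=\{Uy:\ y\in\{0,\pm1\}^k\}$$

is a setting. The matrix $B=U^TCU=\sum_g(U^Tg)(U^Tg)^T$ again has two-qubit sources. Applying Cauchy–Schwarz to each source gives

$$y^TBy\le2\operatorname{Tr}B\qquad\text{for }y\in\{\pm1\}^k.\tag{III.1}$$

### B. Recovery at One Scale

We do not know how many correlations matter at a given scale, so we need a recovery procedure that finds this out. For $y\in\{\pm1\}^k$ with $k\le n$, let $q(y)=(y_iy_j)_{i<j}$.

**Lemma III.1.** *Suppose that a query $y$ returns a number $h(y)$ with $|h(y)-q(y)\cdot x|\le\sigma$, where $\sigma>0$ is known. Suppose that $x$ is within $\ell_1$ distance $\sigma$ of a vector with at most $K_0$ nonzero entries, where $K_0$ is unknown. There is a polynomial-time algorithm that, with probability at least $1-1/(20n)$, makes $O((K_0+1)\log n)$ queries and returns $\hat x$ with $\|\hat x-x\|_2\le2000\sigma$.*

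The proof is in Appendix A.

### C. The Complete Method

All rates are measured to relative error $\delta=\epsilon/(10^7n^5)$. Start with $U=I$, and repeat the following *phase* until no clusters remain.

1. **Measure the clusters.** Obtain an estimate $\hat B_{ii}$ of $Q(u_i)$ for every cluster $u_i$, reusing earlier measurements of that cluster. Put
$$\hat\Lambda=\max_i\hat B_{ii},\qquad\sigma=2n\delta\hat\Lambda,\qquad\nu=\frac{\epsilon\hat\Lambda}{1200n^3}.$$

2. **Measure their correlations.** If $k\ge2$, apply Lemma III.1 to $x=(B_{ij})_{i<j}$. Use $h(y)=\frac12\big(\hat Q(Uy)-\sum_i\hat B_{ii}\big)$, where $\hat Q$ is the measured value. This completes a symmetric estimate $\hat B$. Record $(U,\hat B,\nu)$. For $u=Uy$ and $v=Uy'$ in this recorded frame, write $\hat B(u,v)=y^T\hat By'$.

3. **Shrink the frame.** Let $u$ be the current cluster with the largest value $\lambda=\hat B(u,u)$. End the phase if there is none, or if $\lambda\le\hat\Lambda/(4n)$. Otherwise do one of the following, and repeat this step.
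   - If $\sum_{v\ne u}|\hat B(u,v)|\le\lambda/4$, where $v$ runs over the current clusters, delete $u$.
   - If not, choose $v\ne u$ maximizing $|\hat B(u,v)|$. Replace $u$ and $v$ by the single cluster $u-\tau v$, where $\tau=\operatorname{sgn}\hat B(u,v)$.

Finally, output a symmetric matrix $\hat C$ such that

$$0\preceq\hat C\preceq2I,\qquad\|U^T\hat CU-\hat B\|\le2\nu/n\quad\text{for every record}.\tag{III.2}$$

## IV. Recovery Guarantee

**Theorem IV.1.** *Let $C$ satisfy (I.3) and have two-qubit sources and at most $s$ correlated pairs. With probability at least $9/10$, the method returns $\hat C$ with $D(C,\hat C)\le\epsilon$, using*

$$O\big(n\log n+s\log(n/\epsilon)\big)$$

*rate measurements. Each takes $\tilde O(n^{10}/\epsilon^2+\log\log\kappa)$ samples, and the computation takes time $\mathrm{poly}(n,1/\epsilon,\log\kappa)$. The value of $s$ need not be known.*

*If $\epsilon$ is replaced by $\epsilon/((n+2)\sqrt n)$, the bound on the number of settings is unchanged and $\sup_t\|\mathcal E_t^C-\mathcal E_t^{\hat C}\|_\diamond\le\epsilon$.*

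The last sentence follows from Theorem II.1. We prove the rest below.

Every phase reduces the number of clusters, so there are at most $n$ phases and $\mathrm{poly}(n)$ rate measurements. Taking $\beta=1/\mathrm{poly}(n)$ in (II.1), we may assume that all these measurements are accurate, except with probability $1/20$. The calls to Lemma III.1 contribute at most another $1/20$.

### A. Accuracy within a Phase

Fix a phase with recorded frame $U$, and let $\Lambda=\max_iB_{ii}$. By (III.1), the error in $h(y)$ is at most $\frac32\delta\operatorname{Tr}B\le\sigma$.

Call a pair of qubits $\{i,j\}$ *active* if $i$ and $j$ lie in two different clusters and $|c_{ij}|>\delta\Lambda/n$. Each entry of $x$ is a signed sum of the $c_{ij}$ between two clusters. The inactive pairs contribute at most $n\delta\Lambda/2\le\sigma$ to $x$ in $\ell_1$ norm. Lemma III.1 therefore applies with $K_0$ equal to the number of active pairs, and

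$$\|\hat B-B\|\le2000\sqrt2\,\sigma+\delta\Lambda\le6000n\delta\hat\Lambda\le\nu/n.\tag{IV.1}$$

In particular,

$$|\hat B(u,v)-u^TCv|\le\nu\qquad\text{for all }u,v\in T(U).\tag{IV.2}$$

### B. Discarded Settings Decay Quickly

Each deletion or merger shrinks the set $T$ of the current frame. We claim that every setting $r$ removed during the phase satisfies

$$Q(r)\ge\frac{\lambda}{50n^2}\ge\frac{\hat\Lambda}{200n^3}.\tag{IV.3}$$

Note that $\nu\le\lambda/(300n^2)$ whenever a deletion or merger occurs.

Suppose that $u$ is deleted. A removed setting has the form $r=\pm u+r'$, where $r'$ is a signed sum of other clusters. Since $Q(r')\ge0$, (IV.2) gives

$$Q(r)\ge Q(u)-2|u^TCr'|\ge\lambda-\nu-2(\lambda/4+\nu)\ge\lambda/4.$$

Suppose instead that $u$ and $v$ are merged. Then $|\hat B(u,v)|>\lambda/(4n)$, so $w=u^TCv$ has sign $\tau$ and $|w|\ge\lambda/(5n)$.

Consider the sources with $g\cdot u\ne0$ and $g\cdot v\ne0$. Each has one qubit in $u$ and one in $v$, and so touches no other cluster. Summing over these sources, put

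$$w_u=\sum(g\cdot u)^2,\qquad w_v=\sum(g\cdot v)^2.$$

We have $w=\sum(g\cdot u)(g\cdot v)$, so $w_uw_v\ge w^2$. Both $w_u$ and $w_v$ are at most $\lambda+\nu\le2\lambda$. Hence both are at least $w^2/(2\lambda)\ge\lambda/(50n^2)$.

Let $y_u,y_v$ be the coefficients of $u,v$ in a removed setting $r$. Then $y_v\ne-\tau y_u$, so they are not both zero and $wy_uy_v\ge0$. Keeping only the sources just considered,

$$Q(r)\ge w_uy_u^2+2wy_uy_v+w_vy_v^2\ge\min(w_u,w_v).$$

This proves (IV.3).

The frame is eventually empty, so every setting $r$ is removed in some phase. For that phase, (III.2), (IV.1) and (IV.3) give

$$|r^T(\hat C-C)r|\le3\nu\le\tfrac\epsilon2Q(r).$$

Thus $D(C,\hat C)\le\epsilon$.

### C. Counting Settings

Let $\Lambda_p$ be the value of $\Lambda$ in phase $p$. The stopping rule and (IV.2) give $\Lambda_{p+1}\le\hat\Lambda/(4n)+\nu\le\Lambda_p/n$.

Suppose that qubits $i$ and $j$ lie in different clusters $u$ and $v$. Only sources supported on $\{i,j\}$ contribute to $c_{ij}$, and these satisfy $g\cdot u=\pm g_i$ and $g\cdot v=\pm g_j$. By Cauchy–Schwarz, $|c_{ij}|\le\sqrt{Q(u)Q(v)}\le\Lambda_p$. The pair can therefore be active only while

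$$|c_{ij}|\le\Lambda_p<n|c_{ij}|/\delta.$$

This holds in at most $1+\log(n/\delta)/\log n$ phases. Summing the cost of Lemma III.1 over all phases gives $O(n\log n+s\log(n/\epsilon))$ measurements. Step 1 adds at most $2n$, the number of distinct clusters that ever appear.

Finally, $\|U\|^2\le n$ and $\hat\Lambda\ge1/(2\kappa)$ in every record. By (IV.1), the bounded convex set (III.2) contains a ball of radius $\epsilon/(\kappa\,\mathrm{poly}(n))$ around $C$. The ellipsoid method [14] finds a point of it in the stated time. This completes the proof of Theorem IV.1. ∎

## V. Obstructions for Three-Qubit Sources

We say that a protocol *weakly learns* a class of matrices if it performs either of two tasks on that class. The first is to learn the rates to accuracy 1. The second is to output, with probability at least $2/3$, a family of channels within diamond distance $1/3$ of $\mathcal E_t^C$ for all $t$.

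Suppose that some rate differs by a factor of at least 9 between two matrices in the class. Since $9>e^2$ and $e^{-1/4}-e^{-9/4}>2/3$, no output is correct for both. The two output distributions of a weak learner then have total variation distance at least $1/3$. This is the only property of learning that we use.

**Theorem V.1.** *Consider the matrices that satisfy (I.3), have three-qubit sources, and correlate each qubit with at most five others. Suppose that a protocol weakly learns this class, and that its computation up to the last sample takes time $\mathrm{poly}(n,\kappa)$. Then $\mathsf{NP}\subseteq\mathsf{BQP}$ if, for some constant $c>0$, either*

*(a) it uses at most $\mathrm{poly}(n)\kappa^{1-c}$ samples, or*

*(b) it is a GHZ protocol and uses at most $\mathrm{poly}(n)\kappa^{2-c}$ samples.*

**Theorem V.2.** *A GHZ protocol that weakly learns the same class with at most $(\kappa/240n)^2$ samples uses $\Omega(n^2)$ settings in expectation on some member of the class. This requires no computational assumption.*

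### A. Encoding Constraints in Noise Sources

Let $o$ be a distinguished unknown. A *bit* consists of three further unknowns $w,\bar w,p$ and the equations

$$w+\bar w=o,\qquad w-\bar w=p.\tag{V.1}$$

All unknowns range over $\{0,\pm1\}$. If $o=0$, then $p=2w$, which forces $w=\bar w=p=0$. If $o=\pm1$, the solutions are $(w,\bar w,p)=(o,0,o)$ and $(0,o,-o)$. We read these as true and false.

Now take any system of homogeneous linear equations with coefficients $\pm1$ and at most three terms each. Give each occurrence of an unknown its own qubit, and join the copies of each unknown by a path of equalities. The resulting matrix $A$ has at most three nonzero entries in each row and column, so $\|A\|\le3$. In $A^TA$, each qubit is correlated with at most four others. For $\kappa\ge90$, the matrices

$$C_0=\tfrac1{10}A^TA+\tfrac1\kappa I,\qquad C_1=\tfrac1{10}A^TA+\tfrac9\kappa I\tag{V.2}$$

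belong to the class of Theorem V.1.

Call a setting *slow* if $Ar=0$. On slow settings the two rates differ by a factor of 9. On every other setting $Q(r)\ge1/10$, so the logarithms of the two rates differ by at most $80n/\kappa$.

### B. Protocols Must Probe the Slow Settings

We first treat GHZ protocols.

**Lemma V.3.** *Suppose that the rates of $C$ and $C'$ satisfy $|\ln(\Gamma'_r/\Gamma_r)|\le\zeta$ outside a set $R$ of settings. For a GHZ protocol with at most $N$ samples, the two output distributions have total variation distance at most*

$$\Pr\nolimits_C[\text{a setting in }R\text{ is used}]+\tfrac12\zeta\sqrt N.$$

*Proof.* We may assume $\zeta\le2$. Consider a fictitious experiment with rates $\Gamma'$ on $R$ and $\Gamma$ elsewhere. It agrees with the experiment for $C$ until a setting in $R$ is used. This gives the first term.

To compare it with $C'$, write the outcome probabilities as $\cos^2\vartheta$ and $\sin^2\vartheta$, where $\cos2\vartheta=e^{-x}$ and $x=t\Gamma_r$. Then

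$$\frac{d\vartheta}{d\ln x}=\frac{x}{2\sqrt{e^{2x}-1}}\le\frac12.$$

After any history, the two distributions of the next outcome have Bhattacharyya coefficient at least $\cos(\zeta/2)$. By induction, the full transcripts have coefficient $F\ge\cos^N(\zeta/2)$. Their total variation distance is at most $\sqrt{1-F^2}\le\zeta\sqrt N/2$. ∎

For general protocols we use the hybrid argument of [15]. Let $W$ be the set of $a\in\{0,1\}^n$ such that $Aa=Ab$ for some $b\ne a$ in $\{0,1\}^n$. Let $\Pi$ project onto the corresponding basis states.

**Lemma V.4.** *Run a protocol with $N$ samples on the matrix $C_0$ of (V.2), and let $p_j$ be the expectation of $\Pi$ on the input to sample $j$. The output distributions for $C_0$ and $C_1$ have total variation distance at most*

$$\sum_{j=1}^Np_j+\frac{8Nnt_0}{\kappa},\qquad t_0=10n+5\ln\kappa.$$

*Proof.* We show that for every $t$, and every state $\rho$ of the probe and ancillas,

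$$\|(\mathcal E_t^{C_0}-\mathcal E_t^{C_1})(\rho)\|_{\rm tr}\le2\operatorname{Tr}(\Pi\rho)+16nt_0/\kappa.\tag{V.3}$$

The second channel is the first followed by independent phase flips, each of probability at most $8t/\kappa$. This proves (V.3) for $t\le t_0$.

For $t>t_0$, split $\rho$ into blocks indexed by $(a,b)$. Blocks with $Aa\ne Ab$ are multiplied by at most $e^{-t/5}$ under either channel. They contribute at most $4^ne^{-t/5}\le1/\kappa$ in total.

The remaining blocks are those that survive a measurement of $Aa$, so their contribution is a difference of two channels applied to $\rho$. This difference annihilates all blocks except those with $a\ne b$ and $Aa=Ab$. We may therefore replace $\rho$ by $\Pi\rho\Pi$, and the contribution is at most $2\operatorname{Tr}(\Pi\rho)$. This proves (V.3).

Now replace $C_0$ by $C_1$ one sample at a time, starting with the last. At each replacement the input comes from the run on $C_0$. Apply (V.3) conditionally on the classical choice of $t$, average, and sum over the samples. ∎

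### C. Proof of Theorem V.1

We reduce from positive one-in-three satisfiability, which is NP-complete [16]. An instance is a list of triples of Boolean variables, and each triple must contain exactly one true variable.

Introduce a bit (V.1) for each variable, all sharing the same $o$. For each triple $\{i,j,k\}$, add the equation $w_i+w_j=\bar w_k$, which is equivalent to $w_i+w_j+w_k=o$. The slow settings then correspond exactly to the satisfying assignments.

Every $a\in W$ reveals such an assignment. Indeed, if $r=b-a$ is slow, then $r$ is nonzero on the qubits representing $o$ and each $p_i$. On these qubits $a$ determines $r$. So variable $i$ is true exactly when $a$ takes the same value on $p_i$ as on $o$.

Pad the protocol so that it takes exactly $N$ samples, and choose $\kappa=n^K$ for a large constant $K$. For large $n$, we have $8Nnt_0/\kappa\le1/6$ in case (a), and $40n\sqrt N/\kappa\le1/6$ in case (b). By (II.2), we can simulate the protocol on $C_0$ up to its last sample in time $\mathrm{poly}(n)$, with any inverse-polynomial error.

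Suppose that the instance is satisfiable. Then the outputs for $C_0$ and $C_1$ must be at distance at least $1/3$. In case (a), Lemma V.4 gives $\sum_jp_j\ge1/6$. Stopping just before a uniformly random sample and measuring the probe yields an element of $W$ with probability at least $1/(6N)$. In case (b), Lemma V.3 shows that the protocol uses a slow setting with probability at least $1/6$.

In both cases we can check the resulting assignment, so we never accept an unsatisfiable instance. Polynomially many repetitions give $\mathsf{NP}\subseteq\mathsf{BQP}$. ∎

The simulation never runs the postprocessing. The argument also applies if the protocol is given $A$, so that only the coefficient of $I$ in (V.2) is unknown.

### D. Proof of Theorem V.2

Let $m=\lfloor n/18\rfloor$, and take bits $w_1,\dots,w_m$ and $w'_1,\dots,w'_m$. Impose $z_j=z_{j-1}+w_j$ for $1\le j\le m$, where $z_0$ stands for $0$ and $z_m$ stands for $o$. Do the same for the primed bits. This uses at most $18m$ qubits, and we constrain any remaining qubits to be zero.

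Exactly one bit in each group must be true. There are thus exactly $m^2$ slow settings $r^{ij}$, where $r^{ij}$ has $w_i=w'_j=o$.

Let $e_i$ and $e'_j$ be the coordinate vectors of one qubit representing $w_i$ and one representing $w'_j$. Define

$$C=\tfrac1{10}A^TA+\tfrac1\kappa I+\tfrac{4n}\kappa\sum_l\big(e_le_l^T+e'_le_l'^T\big),$$

$$C^{ij}=C-\tfrac{4n}\kappa\big(e_ie_j'^T+e'_je_i^T\big).$$

Passing to $C^{ij}$ replaces two single-qubit sources by one source proportional to $e_i-e'_j$. The protocol takes at least one sample, so $\kappa\ge240n$, and all these matrices belong to the class.

On $r=r^{ij}$, the value of $\kappa Q(r)$ drops from $\|r\|_2^2+8n$ to $\|r\|_2^2$, a factor of at least 9. It is unchanged on the other slow settings. On all remaining settings, its logarithm changes by at most $\zeta=80n/\kappa$.

Since $\zeta\sqrt N/2\le1/6$, Lemma V.3 shows that the protocol, when run on $C$, uses $r^{ij}$ with probability at least $1/6$. Summing over $i$ and $j$ gives at least $m^2/6$ settings in expectation. ∎

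The same lemma explains why Section III is adaptive. For $y\in\{\pm1\}^n$, let $A$ encode the chain $r_j=y_jy_{j+1}r_{j+1}$. Then (V.2) has two-qubit sources, and $y$ is the only slow setting. With at most $(\kappa/240n)^2$ samples, a GHZ weak learner must use it with probability at least $1/6$. If its settings are chosen in advance, it needs at least $2^{n-1}/6$ of them in expectation.

## VI. Arbitrary Noise Sources

### A. Few Samples with an NP Oracle

We first confirm that the obstruction in Theorem V.1 is computational.

**Proposition VI.1.** *For every $C$ satisfying (I.3), a GHZ protocol finds $\hat C$ with $D(C,\hat C)\le\epsilon$, with probability at least $2/3$, using $O(n^2\log(n\kappa))$ settings and $\mathrm{poly}(n,1/\epsilon)\,\tilde O(\log\kappa)$ samples. With an NP oracle, it runs in time $\mathrm{poly}(n,1/\epsilon,\log\kappa)$.*

*Proof.* We use the barycentric spanners of Awerbuch and Kleinberg [17]. Given an oracle for linear optimization over a finite set in $\mathbb Q^d$, one can find in polynomial time a basis of its span, drawn from the set, in which every element has coefficients in $[-2,2]$.

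Let $T_0$ be the set of all settings, and put $\Lambda_j=n2^{-j}$. We maintain $Q(r)\le\Lambda_j$ on $T_j$. In round $j$, find a spanner of $\{rr^T:r\in T_j\}$. Measure its at most $n^2$ settings to relative error $\delta=\epsilon/(100n^2)$. By linearity, this predicts $Q$ on $T_j$ to within $2n^2\delta\Lambda_j\le\Lambda_j/8$.

Let $T_{j+1}$ consist of the settings in $T_j$ whose prediction is at most $3\Lambda_j/8$. This preserves the invariant, and every discarded setting has $Q(r)\ge\Lambda_j/4$. The set is empty after $O(\log(n\kappa))$ rounds. Membership in $T_j$ can be tested in polynomial time, so an NP oracle can optimize over it.

Use the ellipsoid method to find $0\preceq\hat C\preceq2I$ that matches each measurement of round $j$ to within $2\delta\Lambda_j$. The matrix $C$ is feasible with slack. For a setting discarded in round $j$, the error is at most $6n^2\delta\Lambda_j\le\epsilon Q(r)/4$. The sample count follows from (II.1). ∎

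### B. Efficient Protocols with Optimal Exponents

The direct method of [1] measures all one- and two-qubit settings with entries in $\{0,1\}$. With relative error $\epsilon/(10n\kappa)$, it gives $\|\hat C-C\|\le\epsilon/(2\kappa)$. It therefore learns the rates with $\tilde O(n^4\kappa^2/\epsilon^2)$ samples, which matches the exponent in Theorem V.1(b).

To match part (a), we use short evolution times and a measurement that cancels the fast noise to high order.

**Theorem VI.2.** *Fix an integer $\ell\ge1$. An efficient protocol learns the rates of every $C$ satisfying (I.3) to accuracy $\epsilon$ with $\tilde O(n^{5\ell+4}\kappa^{1+1/\ell}/\epsilon^4)$ samples. Every sample has input $|+\rangle^{\otimes n}$, and the output is a formula for $\hat\Gamma_r$ that can be evaluated in polynomial time.*

*Proof.* Put $t=c\,\epsilon^2n^{-4}\kappa^{-1/\ell}$, for a small constant $c$ depending on $\ell$. For $S\subseteq\{1,\dots,n\}$, let $|S\rangle=\prod_{j\in S}Z_j|+\rangle^{\otimes n}$. In (II.2), the state for a given $\phi$ has amplitudes

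$$\psi_S=\prod_{j\in S}i\sin\phi_j\prod_{j\notin S}\cos\phi_j.$$

For $\alpha\in\{\pm1\}^n$, write $\alpha^S=\prod_{j\in S}\alpha_j$. Then $\sum_S\alpha^S\psi_S=e^{i\phi\cdot\alpha}$.

Let $\rho$ be the block of $\mathcal E_t^C(|+\rangle\langle+|^{\otimes n})$ on the sets with $|S|\le\ell$. It has dimension $d\le(n+1)^\ell$. Given $r$, choose $\alpha,\beta\in\{\pm1\}^n$ with $\alpha-\beta=2r$, and define

$$|f_r\rangle=\sum_{|S|\le\ell}(\alpha^S-\beta^S)|S\rangle,\qquad\|f_r\|_2^2\le4d.$$

The overlap $\langle f_r|\psi\rangle$ differs from $e^{i\phi\cdot\alpha}-e^{i\phi\cdot\beta}$ by at most

$$2\sum_{|S|>\ell}\prod_{j\in S}|\phi_j|\le2\|\phi\|_1^{\ell+1}e^{\|\phi\|_1}.$$

Each $\phi_j$ has variance at most $t$, and $n\sqrt t\le1$. View $\|\phi\|_1$ as the average of the $n|\phi_j|$ and apply Jensen's inequality. The root mean square of the error is then $O((n\sqrt t)^{\ell+1})=O(\epsilon\sqrt{ct/\kappa})$, with constants depending only on $\ell$. Hence

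$$\sqrt{\langle f_r|\rho|f_r\rangle}=\sqrt{2-2e^{-t\Gamma_r}}+O\big(\epsilon\sqrt{ct/\kappa}\big).$$

We have $2t/\kappa\le t\Gamma_r\le2c\epsilon$. For small $c$, it follows that $\langle f_r|\rho|f_r\rangle$ equals $2t\Gamma_r$ up to relative error $\epsilon/10$.

Appendix B shows how to use $\tilde O(d^4/(\epsilon^2\mu))$ samples to find $\hat\rho$ with

$$\pm(\hat\rho-\rho)\preceq\tfrac\epsilon4(\rho+\mu I).\tag{VI.1}$$

Take $\mu=t/(10\kappa d)$, so that $\mu\|f_r\|_2^2\le\frac1{10}\cdot2t\Gamma_r$. Then $\hat\Gamma_r=\langle f_r|\hat\rho|f_r\rangle/(2t)$ has relative error at most $\epsilon/2$ for all $r$ simultaneously. Substituting $d$, $t$ and $\mu$ gives the sample count. ∎

A matrix $\hat C$ can be fitted to these rates without further samples, and Theorem II.1 then applies. We do not claim that this last fitting step is efficient.

## VII. Outlook

We have shown that the long-time behavior of correlated dephasing is determined by its GHZ decay rates, and that sparsity alone does not make those rates easy to learn. Two-qubit sources allow efficient compressed sensing across all time scales, whereas three-qubit sources can hide the informative experiments behind an NP-complete problem.

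Several questions remain open. The power of $n$ in the sample count of Theorem IV.1 is large, and we have not tried to make it practical. We do not know whether the factor $n^{3/2}$ in Theorem II.1 is optimal. Our hard instances are worst-case constructions, and it would be interesting to know whether random couplings are also hard. Finally, we have not treated state-preparation and measurement errors, complex $C$, or the Lamb shift, all of which are considered in [1].

## Appendix A: Recovery with Unknown Sparsity

Here we prove Lemma III.1. The argument uses standard empirical-process tools [18]; see [19] for related guarantees for quadratic measurements.

For uniform $y$, the polynomial $f_z(y)=q(y)\cdot z$ satisfies $\mathbb Ef_z^2=\|z\|_2^2$. Bonami's inequality for degree two gives $\mathbb Ef_z^4\le81\|z\|_2^4$ [20]. The Hölder and Paley–Zygmund inequalities then give

$$\mathbb E|f_z|\ge\tfrac19\|z\|_2,\qquad\Pr\big[|f_z|\ge\tfrac12\|z\|_2\big]\ge\tfrac1{144}.\tag{A.1}$$

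For $K=1,2,4,\dots$, up to the first value exceeding $\binom k2$, do the following. Here $c_1$ is a large universal constant.

1. Query $m=\lceil c_1K\log n\rceil$ independent uniform vectors $y_l$. Let $\hat x$ minimize $\|\hat x\|_1$ subject to $|q(y_l)\cdot\hat x-h(y_l)|\le\sigma$ for all $l$. The vector $x$ is feasible.
2. Query $\lceil c_1\log n\rceil$ fresh vectors. Stop and return $\hat x$ if at most a fraction $1/288$ of them have $|q(y)\cdot\hat x-h(y)|>900\sigma$.

To analyze step 1, let

$$\Delta=\sup_{\|z\|_1\le1}\Big(\mathbb E|f_z|-\frac1m\sum_l|f_z(y_l)|\Big).$$

By symmetrization and contraction, with independent random signs $\xi_l$,

$$\mathbb E\Delta\le2\,\mathbb E\Big\|\frac1m\sum_l\xi_l\,q(y_l)\Big\|_\infty\le2\sqrt{2\ln(n^2)/m}.$$

Changing one $y_l$ changes $\Delta$ by at most $1/m$. By the bounded-differences inequality, $\Delta\le1/(36\sqrt K)$ except with probability $n^{-10}$.

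Suppose $K\ge K_0$, and put $z=\hat x-x$. Let $S$ index the $K$ largest entries of $x$ in absolute value (or all entries, if there are fewer), so that $\|x_{S^c}\|_1\le\sigma$. Minimality of $\hat x$ gives $\|z_{S^c}\|_1\le\|z_S\|_1+2\sigma$, and hence $\|z\|_1\le2\sqrt K\|z\|_2+2\sigma$. Since $|f_z(y_l)|\le2\sigma$ for all $l$,

$$2\sigma\ge\tfrac19\|z\|_2-\Delta\|z\|_1\ge\tfrac1{18}\|z\|_2-\tfrac1{18}\sigma.$$

Thus $\|z\|_2\le37\sigma$.

Now consider step 2, for any $K$. If $\|z\|_2\le37\sigma$, a large residual requires $|f_z(y)|>899\sigma$, which has probability at most $1/576$ by Chebyshev's inequality. If $\|z\|_2>2000\sigma$, then by (A.1) we have $|f_z(y)|>1000\sigma$ with probability at least $1/144$, and this forces a large residual. By Hoeffding's inequality, the test accepts in the first case and rejects in the second, except with probability $n^{-10}$.

A union bound over $K$ shows that, with the stated probability, the output is accurate and the algorithm stops no later than the first $K\ge K_0$. The number of queries is a geometric sum of order $(K_0+1)\log n$. ∎

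## Appendix B: Tomography with Relative Error

Here we prove (VI.1). The scaling $1/\mu$ is known from adaptive tomography [21]. We give a short version using recursive preconditioning, as in [22].

Suppose that we know a matrix $G$ with

$$\rho+\mu I\preceq G\preceq4(\rho+\mu I).$$

For $\mu=1$ we can take $G=2I$. Put $K=\sqrt\mu\,G^{-1/2}$, so that $K\preceq I$ and $K\rho K\preceq\mu I$.

For a unit vector $v$, the operator $K|v\rangle\langle v|K$ is a measurement effect whose probability is at most $\mu$. It is proportional to the projector onto a known state with at most $d$ nonzero amplitudes in the basis $|S\rangle$, so it can be measured efficiently.

Take for $v$ the $d^2$ vectors $e_i$, $(e_i+e_j)/\sqrt2$ and $(e_i+\mathrm ie_j)/\sqrt2$ with $i<j$. By Bernstein's inequality, $\tilde O(d^2/(\epsilon^2\mu))$ samples estimate each probability to within a small constant times $\epsilon\mu/d$. This gives a Hermitian $Y$ with $\|Y-K\rho K\|\le\epsilon\mu/16$. Then $\hat\rho=K^{-1}YK^{-1}$ satisfies

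$$\pm(\hat\rho-\rho)\preceq\tfrac\epsilon{16}G\preceq\tfrac\epsilon4(\rho+\mu I)\preceq\tfrac12\big(\rho+\tfrac\mu2I\big).$$

This is (VI.1) for the current $\mu$. It also shows that $2\hat\rho+\mu I$ is a valid choice of $G$ for $\mu/2$. We halve $\mu$ until it reaches the desired value, and divide a total failure probability of $1/3$ among the rounds. The costs grow geometrically and sum to $\tilde O(d^4/(\epsilon^2\mu))$. ∎

## References

[1] A. Seif, M. Hafezi and Y.-K. Liu, *Compressed sensing measurement of long-range correlated noise*, arXiv:2105.12589.

[2] E. G. Boman, D. Chen, O. Parekh and S. Toledo, *On factor width and symmetric H-matrices*, Linear Algebra Appl. **405**, 239 (2005).

[3] P. Ivashkov, N. Romanov, W. Gong, A. Gu, H.-Y. Hu and S. F. Yelin, *Ansatz-free learning of Lindbladian dynamics in situ*, arXiv:2603.05492.

[4] I. Arad, Z. Chen, N. Guo, P. Rebentrost and Z. Yu, *Near-optimal learning of local Lindbladians*, arXiv:2606.20535.

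[5] L. Lewis, E. Tang and J. Wright, *Learning the structure of open quantum systems*, arXiv:2606.30358.

[6] S. T. Flammia and J. J. Wallman, *Efficient estimation of Pauli channels*, arXiv:1907.12976.

[7] A. J. Brady, Y.-X. Wang, L. P. García-Pintos and A. V. Gorshkov, *Precision limits of multiparameter Markovian-noise metrology*, arXiv:2604.14298.

[8] Y.-X. Wang, J. Bringewatt, A. Seif, A. J. Brady, C. Oh and A. V. Gorshkov, *Exponential entanglement advantage in sensing correlated noise*, arXiv:2410.05878.

[9] S. Prabhu, V. Kremenetski, S. A. Khan, R. Yanagimoto and P. L. McMahon, *Exponential advantage in quantum sensing of correlated parameters*, Quantum **10**, 1963 (2026).

[10] B. Rosgen, *Computational distinguishability of quantum channels*, arXiv:0909.3930.

[11] E. Borras, *On the complexity of finding decoherence free subspaces*, arXiv:2609.26769.

[12] *The computational cost of learning quantum processes*, arXiv:2612.22786.

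[13] A. A. Benczúr and D. R. Karger, *Randomized approximation schemes for cuts and flows in capacitated graphs*, SIAM J. Comput. **44**, 290 (2015).

[14] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).

[15] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, *Strengths and weaknesses of quantum computing*, SIAM J. Comput. **26**, 1510 (1997).

[16] T. J. Schaefer, *The complexity of satisfiability problems*, Proc. STOC (1978).

[17] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. Syst. Sci. **74**, 97 (2008).

[18] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[19] Y. Chen, Y. Chi and A. J. Goldsmith, *Exact and stable covariance estimation from quadratic sampling via convex programming*, IEEE Trans. Inf. Theory **61**, 4034 (2015).

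[20] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chapter 9.

[21] S. Chen, B. Huang, J. Li, A. Liu and M. Sellke, *When does adaptivity help for quantum state learning?*, arXiv:2206.05265.

[22] G. Kamath, J. Li, V. Singhal and J. Ullman, *Privately learning high-dimensional distributions*, Proc. COLT (2019).
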